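# A SHORT PROOF THAT SCHWARZ ITERATIONS CONVERGE FOR CONSISTENT SEMIDEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorems of Nabben and Szyld for consistent linear systems with a symmetric positive semidefinite matrix and $p$ positive definite local blocks covering all unknowns. Multiplicative Schwarz, and additive Schwarz with damping factor $0<\theta<2/p$, converge to a solution from every initial vector, and each comes from a P-regular splitting. One argument treats both methods. It consists of an energy identity and a telescoping sum, and it uses no spectral theory.

**Key words.** additive Schwarz, multiplicative Schwarz, semidefinite systems, singular matrices, P-regular splittings

**AMS subject classifications.** 65F10, 65M55

## 1. Introduction

Schwarz methods solve a linear system by repeatedly correcting the current approximation on small, possibly overlapping, sets of unknowns. For a symmetric positive definite matrix, their convergence can be read off from the energy norm of the error. For a singular matrix, such as that of a Neumann problem, the energy does not see the null-space, and a further argument is needed to show that the iterates have a limit.

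Nabben and Szyld proved this for the additive and multiplicative methods [8, Theorems 4.2 and 5.2]. These two theorems together form the main result of their paper. Their additive proof uses matrix square roots to reduce the problem to a theorem of Keller [6]. Their multiplicative proof verifies three conditions on the iteration matrix $T$, concerning its spectral radius, its eigenvalues of modulus one, and the index of $I-T$.

The simplest later treatment known to me is that of Frommer, Nabben, and Szyld [3]. It derives these spectral conditions from strict decrease of the energy seminorm outside the null-space, and then checks strict decrease for each method. Another line of work [7], [10], [11] computes the exact contraction factor in the seminorm, which gives more information at the cost of a longer argument.

The proof below follows the *corrections* instead of the error. The energy lost in a correction is a positive definite form in that correction, even when the matrix is singular. Hence the corrections tend to zero, and in finite dimensions this alone forces a stationary iteration to converge. No eigenvalue, Jordan block, square root, or contraction factor appears, and the null-space never has to be separated from the rest of the space. Apart from matrix arithmetic, only three facts are used:

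- a bounded monotone sequence converges;
- if $D$ is positive definite and $u_k^TDu_k\to0$, then $u_k\to0$;
- an injective linear map of a finite-dimensional space into itself is onto.

The ingredients have a history. The energy identity is classical for relaxation methods; cf. [6] and [8, Lemmas 5.1 and 6.3]. Showing first that successive differences vanish is the strategy of Kakutani and Halperin for products of orthogonal projections; see [5], [9]. Dax [2] uses a decreasing objective function in this way for singular systems, together with the Jordan form. (My descriptions of [2] and [3] are from memory.) Writing additive Schwarz with one stacked restriction operator is also standard [4], [10, section 6]. What is offered here is the combination of these ideas into a short proof, and the conclusions are not claimed to be new.

After fixing notation (section 2), we give the whole argument (section 3) and specialize it to the additive and multiplicative methods (sections 4 and 5). Inexact local solvers and coarse grid corrections are further special cases (sections 6 and 7). The separate results of [8] on convergence factors are not considered.

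## 2. The iterations and notation

For a symmetric matrix $D$, the notation $D\succeq O$ or $D\succ O$ means that $D$ is positive semidefinite or positive definite, respectively. Throughout, $A\succeq O$ is a real $n\times n$ matrix with range $\mathcal R(A)$, and the system to be solved is $Ax=b$. A matrix $T$ is *convergent* if $\lim_k T^k$ exists. A splitting $A=M-N$, with $M$ nonsingular, is *P-regular* if $M+M^T-A\succ O$.

For $i=1,\dots,p$, let $R_i$ consist of distinct rows of the identity matrix, with each row occurring in at least one $R_i$. Put $A_i=R_iAR_i^T$. For exact local solves we assume that

$$A_i\succ O,\qquad i=1,\dots,p. \tag{2.1}$$

This holds in the setting of [8], where all proper principal submatrices of $A$ are positive definite. With $P_i=R_i^TA_i^{-1}R_iA$, the additive Schwarz iteration and its iteration matrix are

$$x^{k+1}=x^k+\theta\sum_{i=1}^pR_i^TA_i^{-1}R_i(b-Ax^k),\qquad T_{AS,\theta}=I-\theta\sum_{i=1}^pP_i. \tag{2.2}$$

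One multiplicative Schwarz iteration performs the updates

$$x\leftarrow x+R_i^TA_i^{-1}R_i(b-Ax),\qquad i=1,\dots,p, \tag{2.3}$$

in turn, and has iteration matrix $T_{MS}=(I-P_p)\cdots(I-P_1)$.

Both will be treated as instances of one scheme. Take pairs $(Q_j,C_j)$, $j=1,\dots,m$, where $Q_j$ is any real $n_j\times n$ matrix and $C_j$ is a nonsingular $n_j\times n_j$ matrix. A *sweep* maps $x=y_0$ to $y_m$ by

$$C_ju_j=Q_j(b-Ay_{j-1}),\qquad y_j=y_{j-1}+Q_j^Tu_j,\qquad j=1,\dots,m. \tag{2.4}$$

By induction, $y_j=x+B_j(b-Ax)$, where $B_0=O$ and $B_j=B_{j-1}+Q_j^TC_j^{-1}Q_j(I-AB_{j-1})$. Repeated sweeps therefore form a stationary iteration

$$x^{k+1}=x^k+B(b-Ax^k)=Tx^k+Bb, \tag{2.5}$$

where $B=B_m$ and $T=I-BA$ do not depend on $b$.

## 3. Vanishing steps, energy, and splittings

The first lemma takes the place of all spectral considerations. It is an elementary finite-dimensional relative of the telescoping argument in the mean ergodic theorem. Note that the iterates are not assumed to be bounded.

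**LEMMA 3.1.** *Let $x^{k+1}=Tx^k+c$ in $\mathbb R^n$, for any matrix $T$ and vector $c$. If $x^{k+1}-x^k\to0$, then $x^k$ converges.*

*Proof.* The matrix $I-T$ maps the subspace $U=\{v: T^kv\to0\}$ into itself. It is injective on $U$, since $v=Tv$ with $v\in U$ gives $v=T^kv\to0$. Hence it maps $U$ onto $U$. As $T^k(x^1-x^0)=x^{k+1}-x^k\to0$, we may write $x^1-x^0=(I-T)w$ with $w\in U$. Then

$$x^k-x^0=\sum_{l=0}^{k-1}T^l(I-T)w=w-T^kw\longrightarrow w.\qquad\square$$

**THEOREM 3.2.** *Let $A\succeq O$. Suppose that $Q_1,\dots,Q_m$ have no common nonzero null vector and that*

$$D_j:=C_j+C_j^T-Q_jAQ_j^T\succ O,\qquad j=1,\dots,m. \tag{3.1}$$

(i) *For every $b\in\mathcal R(A)$ and every $x^0$, the iteration (2.5) converges to a solution of $Ax=b$. The matrix $T$ is convergent.*

(ii) *The matrix $B$ is nonsingular, and $M=B^{-1}$ defines a P-regular splitting of $A$ with iteration matrix $T$.*

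*Proof.* For any $b\in\mathbb R^n$, let $f(x)=x^TAx-2b^Tx$. Expanding $f(y_{j-1}+Q_j^Tu_j)$ and using (2.4) gives

$$f(y_{j-1})-f(y_j)=2u_j^TQ_j(b-Ay_{j-1})-u_j^TQ_jAQ_j^Tu_j=u_j^TD_ju_j. \tag{3.2}$$

(i) If $b=Ax_*$, then $f(x)=(x-x_*)^TA(x-x_*)-x_*^TAx_*$ is bounded below. By (3.2), $f$ never increases, so its successive decrements tend to zero. Write $u_j^k$ and $y_j^k$ for the vectors of the sweep starting at $x^k$. Since $D_j\succ O$, we obtain $u_j^k\to0$ for each $j$.

Thus $x^{k+1}-x^k=\sum_jQ_j^Tu_j^k\to0$, and by Lemma 3.1 the iterates have a limit $z$. Each $y_j^k$ then also tends to $z$, and in the limit (2.4) reads $Q_j(b-Az)=0$ for all $j$. Hence $Az=b$. The case $b=0$ shows that $T^kx^0$ converges for every $x^0$, so $T$ is convergent.

(ii) Take any $b\ne0$, not necessarily in $\mathcal R(A)$. The sweep starting at $0$ ends at $Bb$. Its corrections $u_j$ cannot all vanish, since (2.4) would then give $Q_jb=0$ for all $j$. So (3.2) yields $f(Bb)<f(0)=0$. In particular $Bb\ne0$, and $B$ is nonsingular. Given $d\neq0$, the choice $b=Md$ now gives

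$$d^T(M+M^T-A)d=-f(d)=-f(Bb)>0.\qquad\square$$

For $m=1$ and $Q_1=I$, part (i) is the sufficiency half of Keller's theorem, which is thus proved along the way.

## 4. Convergence of the additive method

Additive Schwarz is a sweep with a single correction. Put

$$R=\begin{bmatrix}R_1\\ \vdots\\ R_p\end{bmatrix},\qquad \Delta=\operatorname{diag}(A_1,\dots,A_p).$$

Color the indices $1,\dots,p$ with $q$ colors so that $R_iAR_j^T=O$ whenever $i\ne j$ have the same color. The choice $q=p$ is always possible. We need the usual coloring bound.

**LEMMA 4.1.** *If $A\succeq O$, then $RAR^T\preceq q\Delta$.*

*Proof.* Let $u$ have blocks $u_1,\dots,u_p$, and let $v_s$ be the sum of the vectors $R_i^Tu_i$ of color $s$. Since $2v_s^TAv_t\le v_s^TAv_s+v_t^TAv_t$,

$$u^TRAR^Tu=\sum_{s,t=1}^qv_s^TAv_t\le q\sum_{s=1}^qv_s^TAv_s=q\sum_{i=1}^pu_i^TA_iu_i.\qquad\square$$

**THEOREM 4.2.** *Let $A\succeq O$ satisfy (2.1), let $b\in\mathcal R(A)$, and let $0<\theta<2/q$. Then (2.2) converges to a solution of $Ax=b$ for every $x^0$, and $T_{AS,\theta}$ is convergent. Moreover, $\theta\sum_iR_i^TA_i^{-1}R_i$ is nonsingular, and its inverse $M$ defines a P-regular splitting of $A$.*

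*Proof.* Apply Theorem 3.2 to the single pair $(R,\theta^{-1}\Delta)$, for which $B=\theta\sum_iR_i^TA_i^{-1}R_i$. The matrix $R$ is injective because it contains every row of the identity, and Lemma 4.1 gives $D_1\succeq(2/\theta-q)\Delta\succ O$. $\square$

The case $q=p$ contains [8, Theorem 4.2], without its restriction on the initial vector.

*Remark* 4.3. If $0<\theta<1/q$, apply the theorem with $2\theta$ in place of $\theta$. This replaces the symmetric matrix $M$ by $M/2$ and gives $M-A\succ O$, the strong P-regularity of [8, Remark 4.3].

## 5. Convergence of the multiplicative method

**THEOREM 5.1.** *Let $A\succeq O$ satisfy (2.1), and let $b\in\mathcal R(A)$. Then (2.3) converges to a solution of $Ax=b$ for every $x^0$. The matrix $T_{MS}$ is convergent and is the iteration matrix of a P-regular splitting of $A$.*

*Proof.* Apply Theorem 3.2 to the pairs $(R_i,A_i)$, $i=1,\dots,p$. The $R_i$ have no common nonzero null vector, and $D_i=A_i\succ O$. $\square$

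This contains [8, Theorem 5.2], again for every initial vector. Running through the pairs in the order $1,\dots,p,\dots,1$ gives the same conclusions for the symmetrized method.

*Remark* 5.2. For definite $A$, the splitting induced by $T_{MS}$ is studied in [1]. For singular $A$, it is obtained in [8] as a consequence of convergence, whereas Theorem 3.2(ii) does not depend on part (i).

The choice $M=B^{-1}$ matters. Contrary to a comment following [8, Theorem 5.2], other splittings with the same iteration matrix need not be P-regular. Take $R_1=[1\ \ 0]$, $R_2=[0\ \ 1]$, and

$$A=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad T_{MS}=\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad M_t=\begin{bmatrix}1&0\\-1&t\end{bmatrix}.$$

Then $T_{MS}=I-M_t^{-1}A$ for every $t\ne0$, but $M_t+M_t^T-A=\operatorname{diag}(1,2t-1)$ is positive definite only for $t>1/2$. The sweep selects $t=1$.

## 6. Approximate local solves

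Now replace each $A_i^{-1}$ in (2.2) and (2.3) by $\tilde A_i^{-1}$, where $\tilde A_i$ need not be symmetric. Assumption (2.1) is not needed here.

**THEOREM 6.1.** *Let $A\succeq O$ and $b\in\mathcal R(A)$. For the additive method, assume that $\theta>0$ and $\tilde A_i+\tilde A_i^T\succ\theta qA_i$ for all $i$. For the multiplicative method, assume that $\tilde A_i+\tilde A_i^T\succ A_i$ for all $i$. In each case the inexact iteration converges to a solution for every $x^0$, and its iteration matrix is convergent and comes from a P-regular splitting.*

*Proof.* Either hypothesis gives $\tilde A_i+\tilde A_i^T\succ O$, so $\tilde A_i$ is nonsingular. For the additive method, put $\tilde\Delta=\operatorname{diag}(\tilde A_1,\dots,\tilde A_p)$ and apply Theorem 3.2 to the pair $(R,\theta^{-1}\tilde\Delta)$. By Lemma 4.1,

$$D_1\succeq\theta^{-1}(\tilde\Delta+\tilde\Delta^T-\theta q\Delta)\succ O.$$

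For the multiplicative method, use the pairs $(R_i,\tilde A_i)$, for which (3.1) is the hypothesis. $\square$

The multiplicative statement contains [8, Theorem 6.4]. The additive statement contains the convergence and P-regularity assertions of [8, Theorem 6.1]. Indeed, there $\tilde A_i\succ O$, $\tilde A_i\succeq A_i$, and $0<\theta<2/p$, so that $2\tilde A_i-\theta pA_i\succeq(2-\theta p)\tilde A_i\succ O$.

## 7. Coarse grid corrections

Assume (2.1), let $R_0$ be any matrix with $A_0=R_0AR_0^T\succ O$, and put $P_0=R_0^TA_0^{-1}R_0A$. The pair $(R_0,A_0)$ satisfies (3.1), so it may be inserted anywhere in a sweep. Both conclusions of Theorem 3.2 therefore hold for the two-level multiplicative method $T_{MS}(I-P_0)$ and for its symmetrized version. They also hold for the hybrid method $T_{AS,\theta}(I-P_0)$ when $0<\theta<2/q$.

Finally, the proof of Lemma 4.1 does not use the form of the $R_i$. Appending $R_0$ to $R$, with a color of its own, gives the same conclusions for the two-level additive method $I-\theta\sum_{i=0}^pP_i$ when $0<\theta<2/(q+1)$.

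## REFERENCES

[1] M. Benzi, A. Frommer, R. Nabben, and D. B. Szyld, *Algebraic theory of multiplicative Schwarz methods*, Numer. Math., 89 (2001), pp. 605–639.

[2] A. Dax, *The convergence of linear stationary iterative processes for solving singular unstructured systems of linear equations*, SIAM Rev., 32 (1990), pp. 611–635.

[3] A. Frommer, R. Nabben, and D. B. Szyld, *Convergence of stationary iterative methods for Hermitian semidefinite linear systems and applications to Schwarz methods*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 925–938.

[4] M. Griebel and P. Oswald, *On the abstract theory of additive and multiplicative Schwarz algorithms*, Numer. Math., 70 (1995), pp. 163–180.

[5] I. Halperin, *The product of projection operators*, Acta Sci. Math. (Szeged), 23 (1962), pp. 96–99.

[6] H. B. Keller, *On the solution of singular and semidefinite linear systems by iteration*, SIAM J. Numer. Anal., 2 (1965), pp. 281–290.

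[7] Y.-J. Lee, J. Wu, J. Xu, and L. Zikatanov, *A sharp convergence estimate for the method of subspace corrections for singular systems of equations*, Math. Comp., 77 (2008), pp. 831–850.

[8] R. Nabben and D. B. Szyld, *Schwarz iterations for symmetric positive semidefinite problems*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 98–116.

[9] A. Netyanun and D. C. Solmon, *Iterated products of projections in Hilbert space*, Amer. Math. Monthly, 113 (2006), pp. 644–648.

[10] J. Park and J. Xu, *Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems*, preprint, arXiv:2509.07179, 2025.

[11] J. Wu, Y.-J. Lee, J. Xu, and L. Zikatanov, *Convergence analysis on iterative methods for semidefinite systems*, J. Comput. Math., 26 (2008), pp. 797–815.
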